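# Checking Realizability of Timing Constraints Using Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A behavior of a timed system can be described by a word with extra edges that constrain the time between its positions. Akshay, Gastin and Krishna proved that, for closed constraints with integer constants below $M$, a tree automaton with $M^{O(K)}$ states recognizes the monotonic $K$-color terms that denote realizable words with just their endpoints colored. We give a short, self-contained proof of this theorem. The automaton guesses distances, capped at $M$, between colored points, and checks that they add up on every triangle. These local checks suffice because three pairwise intersecting subtrees of a tree have a common node. The argument extends to open and half-open constraints with $(KM)^{O(K)}$ states.

## 1. Introduction

Since the work of Alur and Dill [8], the standard way to decide emptiness for a timed system has been to abstract its configurations by regions. This abstraction must be redesigned when the system has further storage, such as a stack [1]. For untimed systems there is a more uniform method: view runs as graphs of bounded tree-width, and process their decompositions with tree automata [14].

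Akshay, Gastin and Krishna [4, 5] brought this method to timed systems. A run becomes a word with timing constraints, and one must decide whether that word is *realizable*, that is, whether some timestamps satisfy all its constraints. Their main theorem [5, Theorem 4.2] does this for closed constraints with constants below $M$. It provides a tree automaton with $M^{O(K)}$ states that works on monotonic terms with $K$ colors. This step is independent of the system, and it is the most involved part of their approach.

Our contribution is a simpler proof of that theorem (Theorem 4.2 below), for the same language and with the explicit bound $(8M+9)^K$. Guess a distance, capped at $M$, for every two positions that share a bag of the decomposition. The guesses for successive positions define timestamps. Any other pair $u<w$ in a bag also shares a bag with some position $v$ between them. So if the guesses add up on triangles, induction on $w-u$ shows that all of them are right (Lemma 3.1). It remains to check that the graph is a word. Monotonic terms define acyclic graphs (Lemma 4.1), so this is a matter of counting predecessors and successors.

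We know of three earlier approaches.

- The conference paper [4] excludes cycles of negative weight, and obtains a larger automaton.
- The journal paper [5], and its variant with Sarkar [7], store timestamps modulo $M$ with bits telling which differences are accurate. Correctness rests on a four-part invariant, which asserts that every subterm has a suitable linear order and a suitable realization. At each union the two orders are shuffled, new timestamps are built, and the old constraints are verified again. Two auxiliary claims relate the modular distances to the true ones.
- Akshay, Gastin, Jugé and Krishna [3] define realizability in a propositional dynamic logic, even for strict constraints. Tree automata then come from general translations of that logic.

The second approach is the closest to ours. From it we take monotonic terms and the idea of guessing times for the colored points, and its states already determine our capped distances. What changes is the correctness argument. We never construct a realization of a subterm or merge two realizations, and we use no modular arithmetic. Timestamps are defined once, on the finished word.

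The other ingredients are classical. Capping at the largest constant goes back to [8] and, as we recall, capped sums of delays also occur in [3]. Rounding for closed constraints is digitization [12], used in [5] as well. Checking only the triangles of a chordal graph is familiar from constraint networks [9], including temporal ones [15], where it serves to propagate bounds in a given instance. We apply it to guessed values from a finite set, through the Helly property of subtrees.

Sections 3 and 4 contain the whole proof. Sections 5 and 6 are complements, on open intervals and on the emptiness bounds of [5] for systems with closed guards. The width bounds of [5] are neither used nor reproved.

## 2. Graphs and terms for timed behaviors

We fix integers $K,M\ge2$ and a finite alphabet, which may include a silent letter. Except in Section 5, an *interval* is $[a,b]$ or $[a,\infty)$ with integers $0\le a,b<M$.

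### 2.1. Preliminaries: words with timing constraints

**Definition 2.1.** A *word with timing constraints* (TCW) is a finite graph on a set $V$ of letter-labeled points, with successor edges $u\to v$ and constraint edges $u\curvearrowright^I v$ labeled by intervals. The successor edges must form a single path through all points. This path defines a total order $<$, and $u\curvearrowright^I v$ must imply $u<v$. The TCW is *realizable* if some non-decreasing map $\mathsf{ts}:V\to\mathbb R_{\ge0}$ satisfies $\mathsf{ts}(v)-\mathsf{ts}(u)\in I$ whenever $u\curvearrowright^I v$.

A *tree decomposition* of a graph assigns a bag $B_x\subseteq V$ to each node $x$ of a tree, subject to two conditions. The two ends of each edge lie in a common bag, and for each point $v$ the set $T_v=\{x\mid v\in B_x\}$ is nonempty and connected.

### 2.2. Preliminaries: special tree terms

The *special tree terms* [11, 5], or $(K,M)$-STTs, are given by

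$$\tau::=(i,a)\mid \mathsf{Add}^{\to}_{i,j}\,\tau\mid \mathsf{Add}^{I}_{i,j}\,\tau\mid \mathsf{Forget}_i\,\tau\mid \mathsf{Rename}_{i,j}\,\tau\mid\tau\oplus\tau,$$

where $a$ is a letter, $I$ is an interval, and $i,j\in\{1,\dots,K\}$ are *colors*. A term denotes a graph $[\![\tau]\!]$ with an injective map $\chi$ from a set $P$ of *active* colors to its points.

- $(i,a)$ is one point, with label $a$ and color $i$.
- $\mathsf{Add}^{\to}_{i,j}$ and $\mathsf{Add}^{I}_{i,j}$ insert the indicated edge from $\chi(i)$ to $\chi(j)$. They do nothing if the edge is already present or one of the colors is inactive.
- $\mathsf{Forget}_i$ removes $i$ from $P$, and $\mathsf{Rename}_{i,j}$ exchanges the colors $i$ and $j$.
- $\oplus$ is disjoint union. Its arguments must have disjoint sets of active colors.

For a node $x$ of $\tau$, let $\chi_x$ be the coloring of the subterm at $x$, and let $B_x$ be its image. These bags form a tree decomposition of $[\![\tau]\!]$. Indeed, a point stays colored on the way up from its leaf until it is forgotten, and each edge is created between colored points.

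Given $P$, write $i^+$ for the least active color above $i$ (or $\infty$), and $i^-$ for the greatest active color below $i$ (or $0$). As in [5], a term is *monotonic* if, relative to the active colors of the argument,

- every $\mathsf{Add}^{\to}_{i,j}$ has $j=i^+$,
- every $\mathsf{Add}^{I}_{i,j}$ has $i<j$, and
- every $\mathsf{Rename}_{i,j}$ has $i^-<j<i^+$.

Such a renaming does not change the order in which the colors list the colored points.

## 3. Checking realizability on triangles

For $m\in\mathbb N$, let $\langle m\rangle=\min(m,M)$. For all $m,m'\in\mathbb N$ and every interval $I$,

$$\langle m+m'\rangle=\big\langle\langle m\rangle+\langle m'\rangle\big\rangle, \tag{1}$$

$$m\in I\iff\langle m\rangle\in I. \tag{2}$$

Fix a TCW with any tree decomposition. A pair $u<v$ is *local* if some bag contains both points. A *local distance* is a map $d$ from the local pairs to $\{0,\dots,M\}$ such that

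$$d(u,w)=\langle d(u,v)+d(v,w)\rangle\quad\text{whenever } u<v<w \text{ lie in one bag.} \tag{T}$$

**Lemma 3.1.** *For every local distance $d$ there is a non-decreasing map $\mathsf{ts}:V\to\mathbb N$ such that $d(u,w)=\langle\mathsf{ts}(w)-\mathsf{ts}(u)\rangle$ for all local pairs $u<w$.*

*Proof.* Number the points $1,\dots,n$ along the word. Successive points form local pairs, so we may set

$$\mathsf{ts}(1)=0,\qquad \mathsf{ts}(v+1)=\mathsf{ts}(v)+d(v,v+1).$$

We prove the equality by induction on $w-u$. For $w=u+1$ it holds by definition.

Otherwise, consider the three sets of nodes

$$T_u,\qquad T_{u+1}\cup\dots\cup T_{w-1},\qquad T_w.$$

Each $T_v$ meets $T_{v+1}$, so the middle set is connected and meets the other two. Also, $T_u$ meets $T_w$ because the pair is local.

Three pairwise intersecting subtrees have a common node. To see this, pick a node in each pairwise intersection. The three paths joining these nodes share a node, and each subtree contains one of these paths.

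Hence some bag contains $u$, $w$ and a point $v$ with $u<v<w$. By (T), the induction hypothesis and (1),

$$d(u,w)=\big\langle\langle\mathsf{ts}(v)-\mathsf{ts}(u)\rangle+\langle\mathsf{ts}(w)-\mathsf{ts}(v)\rangle\big\rangle=\langle\mathsf{ts}(w)-\mathsf{ts}(u)\rangle.\qquad\square$$

**Corollary 3.2.** *The TCW is realizable iff it has a local distance $d$ with $d(u,v)\in I$ for every constraint $u\curvearrowright^I v$.*

*Proof.* Given such a $d$, the map of Lemma 3.1 is a realization, by (2).

Conversely, take a realization and round its values down. The result $\mathsf{ts}$ is still a realization, because rounding down is monotone and commutes with adding an integer. Put $d(u,v)=\langle\mathsf{ts}(v)-\mathsf{ts}(u)\rangle$ and apply (1) and (2). $\square$

For example, let $M=2$ and take four points, with the constraint $[1,1]$ on each of the pairs $(1,2)$, $(2,3)$, $(3,4)$ and $(1,4)$. Use the bags $\{1,2,3\}$ and $\{1,3,4\}$. The first forces $d(1,3)=2$. The second then forces $d(1,4)=\langle3\rangle=2\notin[1,1]$, so this TCW is not realizable.

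## 4. A tree automaton for validity

An arbitrary term need not denote a TCW. We first show that monotonicity takes care of everything that concerns order.

**Lemma 4.1.** *If $\tau$ is monotonic, then $[\![\tau]\!]$ has no directed cycle. If moreover its successor edges form a single path through all points, then $[\![\tau]\!]$ is a TCW, and every $\chi_x$ is increasing for the order of this TCW.*

*Proof.* We define $f:V\to(0,1)$, from the root downwards, so that every $f\circ\chi_x$ is strictly increasing. At the root, choose any increasing values. The points common to the bags of a node and of its child are listed in the same order by both colorings. The child has an extra point only if the node forgets that point. In that case the point has no value yet, and by density we can give it one in the required position.

Every edge goes from some $\chi_x(i)$ to some $\chi_x(j)$ with $i<j$. So $f$ increases strictly along all edges, and there is no cycle. If the successor edges form a single path through all points, then $u<v$ iff $f(u)<f(v)$, which gives the other assertions. $\square$

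We can now prove the main theorem of [5]. Tree automata are nondeterministic and read terms bottom-up.

**Theorem 4.2.** *For closed intervals with integer constants below $M$, one can construct a tree automaton with at most $(8M+9)^K=M^{O(K)}$ states that accepts a $(K,M)$-STT $\tau$ iff $\tau$ is monotonic, $[\![\tau]\!]$ is a realizable TCW, and the colored points of $[\![\tau]\!]$ are exactly its first and last points.*

*Proof.* A *state* is a tuple $(P,\mathsf{In},\mathsf{Out},E,d)$, where

- $\mathsf{In},\mathsf{Out}\subseteq P\subseteq\{1,\dots,K\}$;
- $E\subseteq P^2$ contains only pairs of the form $(i,i^+)$;
- $d$ maps the pairs $i<j$ of $P$ to $\{0,\dots,M\}$, with $d(i,\ell)=\langle d(i,j)+d(j,\ell)\rangle$ for all $i<j<\ell$ in $P$.

The map $d$ is determined by the values $d(i,i^+)$. So each color is either inactive, or contributes three bits and at most one number in $\{0,\dots,M\}$. This gives at most $(1+8(M+1))^K$ states.

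The first four components record the *shape* of the subterm read so far. Here $P$ is its set of active colors. The sets $\mathsf{In}$ and $\mathsf{Out}$ contain the colors whose points have an incoming, respectively outgoing, successor edge. The set $E$ lists the successor edges between colored points, and serves only to recognize an edge that is added twice.

The transitions are listed in Table 1, where the target must always be a state. They update the shape exactly as the operations do. Only $d$ is guessed.

| Symbol | Condition | Target |
|---|---|---|
| $(i,a)$ | None. | $P=\{i\}$, all else empty. |
| $\mathsf{Rename}_{i,j}$ | $i^-<j<i^+$. | Exchange $i$ and $j$ everywhere. |
| $\mathsf{Forget}_i$ | If $i\in P$, then $i\in\mathsf{In}\cap\mathsf{Out}$. | Restrict everything to $P\setminus\{i\}$. |
| $\mathsf{Add}^{\to}_{i,j}$ | $j=i^+$. If $i\in P$ and $(i,j)\notin E$, then $i\notin\mathsf{Out}$ and $j\notin\mathsf{In}$. | If $i\in P$, put $i$ in $\mathsf{Out}$, $j$ in $\mathsf{In}$ and $(i,j)$ in $E$. Otherwise unchanged. |
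| $\mathsf{Add}^{I}_{i,j}$ | $i<j$. If $i,j\in P$, then $d(i,j)\in I$. | Unchanged. |
| $\oplus$ | $P_1\cap P_2=\emptyset$. | The union of the two shapes, with any $d$ extending $d_1$ and $d_2$. |

*Table 1. Transitions of the automaton.*

**Accepting condition.** A state is accepting if $|P\setminus\mathsf{In}|=1$ and $\mathsf{In}\cap\mathsf{Out}=\emptyset$.

$(\subseteq)$ Consider an accepting run on $\tau$. By the conditions in Table 1, the term is monotonic, every point has at most one predecessor and at most one successor, and every uncolored point has both. By Lemma 4.1 there is no cycle, so the successor edges partition $V$ into paths whose ends are colored. The accepting condition says that there is one such path and that none of its inner points is colored. By Lemma 4.1 again, $[\![\tau]\!]$ is a TCW and every $\chi_x$ is increasing.

Let $d_x$ be the last component of the state at node $x$. Define $d$ on local pairs by

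$$d(\chi_x(i),\chi_x(j))=d_x(i,j). \tag{3}$$

This does not depend on $x$: the nodes whose bags contain $u$ and $v$ form the connected set $T_u\cap T_v$, and no transition changes the value attached to a pair that stays colored. The map $d$ satisfies (T) by the definition of states. Each constraint $u\curvearrowright^I v$ passed the test $d(u,v)\in I$ at the node that created it. By Corollary 3.2, $[\![\tau]\!]$ is realizable.

$(\supseteq)$ Let $\tau$ have the three stated properties, and take $d$ from Corollary 3.2. Every $\chi_x$ is increasing, by Lemma 4.1. Label each node $x$ with the shape of its subterm and with the map $d_x$ given by (3). This is a state, because $d$ satisfies (T), and because $\chi_x(i)\to\chi_x(j)$ leaves no room for an active color between $i$ and $j$.

The labels of a node and its children are related as in the last column of Table 1, so only the conditions remain. Those on colors hold because $\tau$ is a monotonic term, and the interval tests hold by the choice of $d$. A new successor edge never gives a point a second successor or predecessor, since the final graph is a word. A forgotten point is an inner point of that word and receives no edge later, so it already has both of its successor edges. Thus we have a run. It is accepting because exactly the endpoints are colored at the root. $\square$

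**Remark 4.3.** Section 3 of [5] also uses a narrower grammar, with $2K$ colors. There, leaves and constraints occur only in the atoms $(1,a)$ and $\mathsf{Add}^I_{1,2}((1,a)\oplus(2,b))$. A four-state automaton checks this syntax, so a product gives the theorem for that grammar with at most $4(8M+9)^{2K}$ states. Moreover, a subterm of an accepted term has $|P\setminus\mathsf{In}|$ maximal successor paths. The bound on this number imposed in [5, Corollary 4.6] can therefore be enforced by deleting states.

## 5. Timing constraints with open intervals

The theorem of [5] concerns closed intervals. For other intervals it suffices to guess, in addition, the order of the fractional parts, as in the regions of [8].

**Theorem 5.1.** *If open and half-open intervals are also allowed, still with integer constants below $M$, then the language described in Theorem 4.2 is accepted by a tree automaton with at most $K^K(8M+9)^K$ states.*

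*Proof.* On a TCW, let $\mathsf{ts}=t+f$, where $t:V\to\mathbb N$ is non-decreasing and $f:V\to[0,1)$. For $u<v$, let $s(u,v)\in\{-1,0,1\}$ be the sign of $f(v)-f(u)$. Then

$$\mathsf{ts}(v)-\mathsf{ts}(u)\in I\iff\langle t(v)-t(u)\rangle+\tfrac12 s(u,v)\in I. \tag{4}$$

Indeed, if $t(v)-t(u)\ge M$, both numbers exceed $M-1$. Otherwise they are equal, or lie strictly between the same two consecutive integers.

Add to each state a total preorder on $P$, for which there are at most $K^K$ choices. Treat it like $d$: it is renamed, restricted or kept at unary nodes, and extended arbitrarily at $\oplus$. It defines signs $s(i,j)$. Replace the test $d(i,j)\in I$ by $d(i,j)+\frac12s(i,j)\in I$, and apply this test also to successor edges, with $I=[0,\infty)$.

The arguments about shapes are unchanged. By (4), the integer and fractional parts of a realization provide an accepting run. Conversely, given an accepting run, Lemma 3.1 turns the maps $d_x$ into a map $t$. The top-down construction in Lemma 4.1, reusing a value in case of a tie, gives a map $f:V\to(0,1)$ that induces all the guessed preorders. By (4), $t+f$ is non-decreasing and satisfies every constraint. $\square$

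## 6. Emptiness for timed systems with stacks

In [5], the validity automaton is combined with width bounds and a second automaton to decide emptiness. For completeness, we show that the resulting complexity bounds also follow directly from (1) and (2). No novelty is claimed here. The argument combines discrete time for stacks (compare [2, 6]) with the guessing of states at context switches (compare [13]).

A *system* has a finite set $S$ of states, a set $X$ of clocks, and $n$ stacks. A transition tests a conjunction of guards $x\in I$ and resets some clocks. It may also push a symbol of age $0$, or pop a given symbol whose age lies in a given interval. Runs start in the initial state with all clocks at $0$ and empty stacks. They accept in a final state with empty stacks. A run has *$k$ rounds* if it splits into $kn$ possibly empty *contexts*, which operate only on stacks $1,\dots,n,1,\dots,n,\dots$ respectively.

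**Proposition 6.1.** *For closed intervals, emptiness is in PSpace for timed automata ($n=0$), and in ExpTime for timed pushdown automata ($n=1$). The existence of an accepting $k$-round run of a multi-stack system, with $k$ in unary, is decidable in ExpTime.*

*Proof.* Rounding down as in Corollary 3.2, we may assume that transitions occur at integer times. We simulate the system by an untimed one, whose control also stores a map $c:X\uplus\{1,\dots,n\}\to\{0,\dots,M\}$, initially zero. The invariant is as follows. The value $c(x)$ is the capped value of clock $x$. The value $c(h)$ is the capped age of the top symbol of stack $h$, counting a fictitious bottom symbol pushed at time $0$. Each pushed symbol carries the capped age that the symbol below it had at the time of the push.

A tick replaces each $c(z)$ by $\langle c(z)+1\rangle$. Tests are evaluated on $c$, and a reset of $x$ sets $c(x)$ to $0$. A push of $b$ on stack $h$ pushes $(b,c(h))$ and sets $c(h)$ to $0$. A pop of $(b,e)$, after its age test, replaces $c(h)$ by $\langle e+c(h)\rangle$. The invariant is preserved by (1), and the tests are exact by (2).

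The untimed system has exponential size, with $N=|S|(M+1)^{|X|+n}$ control states. For $n=0$, a path to a final state can be guessed in polynomial space.

For $n\ge1$, enumerate the at most $N^{kn+1}$ sequences of control states at context boundaries that begin in the initial state and end in a final one. Once such a sequence is fixed, the stacks are independent. Each must execute its own $k$ contexts in order, between the prescribed states, starting and ending empty. This is a reachability question for an ordinary pushdown automaton with $kN$ control states, and such questions are decidable in polynomial time [10]. Taking $n=k=1$ covers timed pushdown automata. $\square$

## 7. Conclusion

For closed constraints, a TCW is realizable exactly when capped distances can be chosen on the bags of a tree decomposition so that they satisfy the constraints and add up on triangles. The automaton of Theorem 4.2 guesses such distances and checks degrees. Lemma 3.1 holds for arbitrary tree decompositions, but it relies on the path through all points. It would be interesting to know what can replace it for behaviors that are only partially ordered.
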